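# TRAINING MULTI-LAYER UNDER-PARAMETRIZED NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convergence proofs for fitting arbitrary labels with a neural network require at least about as many weights as training points. Hand-built deep networks can store $n$ labels in only $\widetilde O(\sqrt n)$ weights, but it has been unclear whether training from a random initialization can get anywhere near that size. We show that it can. We take a sparsely activated shifted-ReLU network with independent Gaussian weights, polylogarithmic width, a two-dimensional skip connection from the input, and $\widetilde O(\sqrt n)$ weights in total. A mini-batch Gram-Gauss-Newton method with line search fits arbitrary bounded labels on $n$ Gaussian inputs to inverse-polynomial accuracy, in $\widetilde O(n^2)$ arithmetic operations. The number of weights is optimal up to logarithmic factors. Without the skip connection, $\widetilde O(n^{2/3})$ weights suffice. The proof shows that the gradient norms of different inputs spread over polynomially many orders of magnitude, so the same weights can be trained anew at each order of magnitude.

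## 1 INTRODUCTION

Over-parametrization is the main tool for proving that neural networks can be trained (Jacot et al., 2018; Allen-Zhu et al., 2019; Du et al., 2019). The usual argument shows that the $n\times n$ Gram matrix of the per-sample gradients is well conditioned and stays so. The price is size. Early results needed a width that is a large polynomial in the number of samples $n$.

Two lines of work lower this price. One makes each step cheaper. Second-order methods based on the Gram matrix (Cai et al., 2019; Brand et al., 2021) were extended to deep networks by Song, Zhang & Zhang (2024), who use a shifted ReLU to make the hidden vectors sparse and each iteration subquadratic in the width. The other makes the network smaller. For random inputs, it has reached $\widetilde O(n)$ weights (Daniely, 2020; Montanari & Zhong, 2022; Bombari et al., 2022). The argument cannot go further, because the Gram matrix is singular when there are fewer than $n$ weights.

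Deep networks themselves have no such limit. Park et al. (2021) construct networks that memorize $n$ labels with $\widetilde O(n^{2/3})$ weights, and Vardi et al. (2022) reach the optimal $\widetilde O(\sqrt n)$. In these constructions the labels are written into the digits of the weights, and hand-designed layers read them out. Vardi et al. ask whether optimization can find a memorizing network with far fewer than $n$ weights.

We give a positive answer for a Gauss-Newton method on Gaussian inputs. The key ingredient is the sparse activation that Song, Zhang & Zhang use for speed. In a deep network it makes gradients explode, at a different rate for each input. A weight change that moves the output on a sensitive input is then invisible to a much less sensitive one. We fit the samples in order of increasing sensitivity, and only a small window of them ever needs an invertible Gram matrix.

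**Our Contributions.**

- We prove that a randomly initialized deep network can be trained to fit nearly quadratically more samples than it has weights. To our knowledge, no earlier guarantee for derivative-based training from Gaussian initialization allows $n^{1-\Omega(1)}$ weights.
- We prove that, for a fixed random sparse network, the logarithm of the gradient norm is anti-concentrated across inputs.
- We give a convergence analysis that does not linearize the network around its initialization.

### 1.1 Our Result

We write $d$ for the input dimension, $m$ for the width and $L$ for the depth. We train $N$ weights, which form a rank-one adapter in the first layer. All other weights keep their Gaussian initial values.

**Theorem 1.1** (Convergence, informal version of Theorem F.3). *Take $n$ independent Gaussian inputs of dimension $d\ge\mathrm{polylog}(n)$, with labels in $[-1,1]$. Let $m=\mathrm{polylog}(n)$ and $\mathrm{polylog}(n)\le L\le n$. If*
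$$NL\ \ge\ n\log(1/\epsilon)\cdot\mathrm{polylog}(n),$$
*then with probability at least $1-1/n$, Algorithm 1 fits every label to within $\epsilon$. Without the skip connection, the same holds with $\sqrt L$ in place of $L$ in this condition.*

The network has $\widetilde O(d+N+L)$ weights, frozen ones included. For $\epsilon=1/\mathrm{poly}(n)$, taking $N=L$ gives $\widetilde O(\sqrt n+d)$ weights with the skip connection and $\widetilde O(n^{2/3}+d)$ without it. For comparison, the deep networks of Bombari et al. (2022) need $\widetilde\Omega(n)$ weights at $d=\widetilde\Theta(\sqrt n)$.

With the skip connection, the trade-off is optimal. With polynomially bounded weights, every training method needs $NL=\widetilde\Omega(n)$, and hence $\widetilde\Omega(\sqrt n)$ weights (Proposition G.1).

**Theorem 1.2** (Runtime, informal version of Theorem B.2). *For $d,N,L=\widetilde O(\sqrt n)$ and $\epsilon=1/\mathrm{poly}(n)$, Algorithm 1 takes $\widetilde O(\sqrt n)$ iterations of $\widetilde O(n^{3/2})$ arithmetic operations each.*

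The main technical result concerns the random network alone.

**Theorem 1.3** (Spread of gradient norms, informal version of Theorem E.1). *With high probability over the weights, no interval of constant length contains the log gradient norms of more than an $\widetilde O(1/L)$ fraction of the inputs. Without the skip connection, the fraction is $\widetilde O(1/\sqrt L)$.*

These results have limits. They concern training error only. The algorithm is a particular Gauss-Newton schedule, and we do not analyze plain SGD. We work in exact real arithmetic. High precision is unavoidable here, since $\widetilde O(\sqrt n)$ weights that store $n$ bits need $\widetilde\Omega(\sqrt n)$ bits each.

### 1.2 Related Work

**Second-order Methods.** The Gram-Gauss-Newton update and its mini-batch form are due to Cai et al. (2019). Song, Zhang & Zhang (2024) apply the update to deep sparse networks. Their revised version makes the threshold proportional to the norm of the layer input, which we adopt, and trains one layer at width at least $n^4$. Protecting earlier samples by a projection is the idea behind orthogonal gradient descent (Farajtabar et al., 2020). Our adapter follows LoRA (Hu et al., 2022).

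**Memorization.** Yun et al. (2019) and Vershynin (2020) construct networks whose capacity is about their number of weights. Vershynin also shows that sparse random layers make separated inputs nearly orthogonal, and Lemma C.2(b) is a version of his estimate. Larger capacities come from bit extraction (Bartlett et al., 2019; Park et al., 2021; Vardi et al., 2022; Yang & Yang, 2026). The memorization constructions apply to worst-case separated inputs, but they involve no training. Our coarse-to-fine schedule resembles the classical proof that $\sin(\theta x)$ shatters a geometric sequence.

**Deep Random Networks.** Exploding gradients characterize the chaotic phase of Poole et al. (2016), which is usually seen as an obstacle to training (Schoenholz et al., 2017). Hanin & Nica (2020) prove log-normal fluctuations of the gradient at one input as the weights vary. We need fluctuations across inputs with the weights fixed.

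**Roadmap.** Section 2 defines the model. Section 3 presents the algorithm and outlines its analysis. Section 4 lists open problems. The appendix contains all proofs.

## 2 PRELIMINARIES

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\gamma$ for the standard Gaussian measure on $\mathbb R^{m+2}$. The notation $\widetilde O$ hides powers of $\log n$. Set
$$q=\lceil\ln n\rceil,\qquad \tau=q^3,\qquad k=\tau^4,\qquad m=\tau^{C_0},\qquad p=k/m.$$
The threshold $b$ is defined by $\Pr[\mathcal N(0,1)>b]=p$, so about $k$ neurons fire in each layer.

The letters $c,C$ denote positive absolute constants that do not depend on $C_0$. We fix a sufficiently large integer $C_0$, put $C_1=4C_0+15$, and take $n$ sufficiently large. Then $b$ exceeds any required absolute constant, and $b\le\tau^{1/10}$. We always assume $\tau^{C_1}\le L\le n$ and $d\ge\tau^{C_1}$.

A probability is *negligible* if it is at most $n^{O(1)}e^{-\tau}$. Negligible probabilities are smaller than $n^{-q}$.

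### 2.2 Problem Setup

**Data.** The pairs $(x_i,y_i)$, $i\in[n]$, are independent of each other and of the initialization. They satisfy $x_i\sim\mathcal N(0,I_d/d)$ and $|y_i|\le1$. A label may be fixed, random, or any function of its own input.

**Architecture.** Let $\sigma_b(z)=\max\{z-b,0\}$, applied coordinate-wise, and let
$$\nu(z)=\frac{\sigma_b(z)}{\max\{1,\|\sigma_b(z)\|\}}.$$
This is the shifted ReLU followed by normalization, and it is 1-Lipschitz. On input $x$ the network computes
$$z_1=W_1x+\langle v,\varphi(x)\rangle\,u,\qquad \zeta=Bx\in\mathbb R^2,\qquad \alpha=(1+\beta^2\|\zeta\|^2)^{-1/2},$$
$$h_\ell=\nu(z_\ell),\qquad z_{\ell+1}=W_{\ell+1}\,\alpha\,(h_\ell,\beta\zeta),\qquad f(v,x)=\langle a,h_L\rangle .$$
Here $W_1\in\mathbb R^{m\times d}$, $W_2,\dots,W_L\in\mathbb R^{m\times(m+2)}$ and $u,a\in\mathbb R^m$. The factor $\alpha$ makes the layer input a unit vector whenever $h_\ell$ is one.

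With the skip connection we set $\beta=1/\tau$ and $\Lambda=L$. Without it we set $\beta=0$ and $\Lambda=\sqrt L$.

The trained vector is $v\in\mathbb R^N$. We allow two feature maps.

- *Linear:* $N=d$ and $\varphi(x)=x$. Training simply replaces $W_1$ by $W_1+uv^\top$.
- *Fourier* (Rahimi & Recht, 2007), for inputs of small dimension: $N$ is even and $\varphi(x)=\sqrt{2/N}\,(\cos\langle w_r,Mx\rangle,\sin\langle w_r,Mx\rangle)_{r\le N/2}$.

Here $M\in\mathbb R^{(m+2)\times d}$ stacks $W_1$ on top of $B$.

**Initialization.** We start from $v=0$. All entries of $W_1,\dots,W_L,B,u,a$ and of the vectors $w_r$ are independent $\mathcal N(0,1)$.

**Gradient.** We call $\omega(v,x)=(z_1,\zeta)$ the *state* of $x$, and $(u,W_2,\dots,W_L,a)$ the *tower*. The output is a continuous function $F$ of the state, and $F$ depends only on the tower. Define
$$F_\omega(t)=F(z_1+tu,\zeta),\qquad G(\omega)=|F_\omega'(0)|,$$
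with $G=\infty$ if the derivative does not exist. We call $G$ the *sensitivity*. The gradient is $\nabla_vf(v,x)=F'_\omega(0)\,\varphi(x)$.

**Jacobian.** For a batch of samples, let $X$ have rows $\varphi(x_i)^\top$ and let $D=\mathrm{diag}(F'_{\omega_i}(0))$. The Jacobian is $J=DX$. When $J$ has full row rank,
$$J^\top(JJ^\top)^{-1}Dt=X^\top(XX^\top)^{-1}t. \tag{1}$$
The undamped Gram-Gauss-Newton step is the case $Dt=y-f$. We choose each $t_i$ by a line search instead.

## 3 TECHNIQUE OVERVIEW

### 3.1 Reusing Weights Across Scales

Let $w=4\tau^3+\lceil\ln(1/\epsilon)\rceil$, and let $B_j=\emptyset$ for $j\le0$.

---

**Algorithm 1** Gram-Gauss-Newton in order of sensitivity.

1. Set $v\leftarrow0$ and $U\leftarrow[n]$.
2. For $j=1,\dots,\tau L$:
   1. For each $i\in U$, compute $\omega_i=\omega(v,x_i)$ and $F'_{\omega_i}(0)$.
   2. Set $B_j\leftarrow\{i\in U:G(\omega_i)\le e^j\}$ and $U\leftarrow U\setminus B_j$.
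   3. For each $i\in B_j$, find $t_i$ with $|F_{\omega_i}(t_i)-y_i|\le\epsilon/2$ by the line search of Section B.
   4. For each $i\in B_{j-w}\cup\dots\cup B_{j-1}$, set $t_i\leftarrow0$.
   5. Add the step (1) for the window $B_{j-w}\cup\dots\cup B_j$ to $v$.
3. Return $v$.

---

The algorithm uses the right side of (1). It stops if a line search fails or $XX^\top$ is singular.

**Step 1: Fit the current batch.** A sample of sensitivity $G$ can reach any label by a move of length about $1/G$. The update (1) makes all these moves at once, provided the window holds fewer than about $N$ samples.

**Step 2: Protect earlier batches.** Recent batches lie in the window and are held exactly in place. Older batches need no protection, because the steps have become too short to affect them.

**Step 3: Count.** The sensitivities are spread over about $\Lambda$ scales, and each scale can take about $N$ samples. This gives capacity about $N\Lambda$.

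### 3.2 Convergence Analysis

**Step 1: Local behavior.** Each sparse layer stretches short distances by a factor of order $b$. A move somewhat longer than $1/G$ therefore acts almost linearly until the last $\mathrm{polylog}(n)$ layers. Those layers then pull nearby points apart until they are nearly orthogonal. This yields both a Lipschitz bound and a sign change for the line search.

**Step 2: Spread.** If several inputs activate disjoint sets of neurons, the next layer stretches their tangent vectors by independent factors. Sparsity makes this happen in a constant fraction of the layers, which spreads $\ln G$ over a range of about $\sqrt L$. The skip connection adds the input-dependent drift $(L-1)\ln\alpha$, which widens the range to about $L$.

**Step 3: Adaptivity.** The updates can completely change the upper-layer activations of samples that are still waiting. However, a waiting sample has not yet influenced $v$, so its state is still nearly Gaussian. Leaving out $q$ samples at a time turns this into a high-probability bound on the batch sizes.

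## 4 DISCUSSION AND FUTURE DIRECTIONS

Having as many weights as samples is not necessary for provable training from a random initialization. A deep random sparse network can play the role of the hand-designed decoder in bit-extraction constructions.

Three questions remain. Can normalized SGD with a decaying step size replace the window and the line search? Does the result hold for worst-case separated inputs, where the leave-out argument is unavailable? Can a gradient method reach $\widetilde O(\sqrt n)$ weights without the skip connection?

---

**Roadmap.** Section A collects probability tools. Section B specifies the line search and bounds the running time. Sections C and D study one layer and then the whole tower. Section E proves that sensitivities are spread out. Section F proves convergence, and Section G proves the lower bound.

## A PROBABILITY TOOLS

**Lemma A.1** (Chernoff). *Let $Y$ be a sum of independent variables in $[0,K]$, with mean $\mu$. Then $\Pr[Y\ge2\mu+Kt]\le e^{-t}$ and $\Pr[Y\le\mu/2]\le e^{-\mu/(8K)}$.*

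**Lemma A.2** (Davidson & Szarek, 2001). *For $r\ge s$, all singular values of an $r\times s$ standard Gaussian matrix lie within $\sqrt s+t$ of $\sqrt r$, except with probability $2e^{-t^2/2}$.*

**Lemma A.3** (See Lovász & Vempala, 2007). *Convolutions of log-concave densities are log-concave. A log-concave density on $\mathbb R$ with variance $s^2$ is at most $1/s$.*

**Lemma A.4** (Gaussian tails). *Let $g,g'$ be jointly Gaussian standard variables with correlation $1-\delta^2/2$, and let $s\ge0$. Then*
$$\Pr[g>b+s]\le pe^{-bs},\qquad \Pr[1/b\le g-b\le2/b]\ge e^{-4}p,\qquad \Pr[g>b,\ g'>b]\le p^{1+\delta^2/8}.$$

*Proof.* Let $\phi$ be the Gaussian density. The first bound follows from $\phi(x+s)\le e^{-bs}\phi(x)$ for $x\ge b$. The second follows from $\phi(b+2/b)\ge e^{-4}\phi(b)$ and $p\le\phi(b)/b$. For the third, $(g+g')/2$ has variance $1-\delta^2/4$, so it exceeds $b$ with probability at most $\Pr[g>b+b\delta^2/8]\le pe^{-b^2\delta^2/8}$. Finally, $e^{-b^2}\le p$ for large $b$. $\square$

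## B THE LINE SEARCH AND THE RUNTIME ANALYSIS

**Definition B.1** (Regular state). *A state $\omega$ with sensitivity $G$ is* regular *if:*

- *(R0) $e^{L/2}\le G\le e^{\tau L}$.*
- *(R1) $F_\omega$ is $e^{\tau^3}G$-Lipschitz on the interval $|t|\le e^{2\tau^2}/G$.*
- *(R2) For each sign $s$, consider the points $t=se^r$ with $r\in\mathbb Z$ and $e^{-\tau^2}\le e^rG\le e^{\tau^2}$. One of them has $F_\omega(t)>1$, and one has $F_\omega(t)<-1$.*

**Line search.** If $|F_\omega(0)-y|\le\epsilon/2$, return $0$. Otherwise let $s$ be the sign of the Newton step $(y-F_\omega(0))/F'_\omega(0)$. Try the points in (R2) in order of increasing length until the residual changes sign. Then bisect until the residual is at most $\epsilon/2$ in absolute value.

At a regular state, (R2) guarantees a sign change, and (R1) bounds the number of bisections. The search uses $O(\tau^3+\log(1/\epsilon))$ evaluations, and its output satisfies
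$$|t|\le e^{\tau^2}/G. \tag{2}$$

**Theorem B.2** (Formal version of Theorem 1.2). *In the setting of Theorem F.3, let $d,N,L=\widetilde O(\sqrt n)$ and $\epsilon\ge n^{-O(1)}$. With probability at least $1-1/n$, each of the $\tau L$ iterations takes $\widetilde O(n^{3/2})$ arithmetic operations, once the features $\varphi(x_i)$ are computed.*

*Proof.* One evaluation of the network and its derivative costs $\widetilde O(d+N+L)$. The proof of Theorem F.3 shows that all line searches start at regular states and that all windows have at most $N$ samples. An iteration therefore makes $\widetilde O(n)$ evaluations and spends $O(N^3)$ operations on (1). $\square$

## C ONE SPARSE LAYER

For $z\in\mathbb R^m$, let $S(z)=\{r:z_r>b\}$ and $R(z)=\|\sigma_b(z)\|$. Call $z$ *typical* if
$$k/2\le|S(z)|\le3k,\qquad c\sqrt k/b\le R(z)\le C\sqrt k/b,\qquad \|z\|_\infty\le2\sqrt\tau,\qquad \min_r|z_r-b|\ge e^{-\tau}.$$
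A typical $z$ has $R(z)\ge2$, so $\nu(z)$ is a unit vector.

**Lemma C.1.** *A standard Gaussian $z\in\mathbb R^m$ is typical except with negligible probability.*

*Proof.* The first condition follows from Lemma A.1, and the last two from union bounds. By Lemmas A.1 and A.4, at least $ck$ coordinates lie in $[b+1/b,b+2/b]$. This gives the lower bound on $R$. Lemma A.4 also gives $\mathbb E\,\sigma_b(z_r)^2\le2p/b^2$. Applying Lemma A.1 to the variables $\min\{\sigma_b(z_r)^2,4\tau\}$ gives $R^2\le4k/b^2+4\tau^2\le Ck/b^2$. $\square$

**Lemma C.2** (Separation). *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $x,x'$ be unit vectors at distance $\delta>0$, and let $W$ be a standard Gaussian matrix with $m$ rows. Put $h=\nu(Wx)$ and $h'=\nu(Wx')$. Except with negligible probability, both are unit vectors and:*

*(a) $\|h-h'\|\ge\min\{3\delta,c_0\}$.*

*(b) If $\delta\ge c_0/2$, then $0\le\langle h,h'\rangle\le\tau^{-3/2}$.*

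*Moreover, if $\delta\ge c_0/2$, the supports of $h$ and $h'$ intersect with probability at most $1/\tau$.*

*Proof.* Let $\theta\ge\delta$ be the angle between $x$ and $x'$. Write $z=Wx$ and $z'=Wx'=z\cos\theta+g\sin\theta$, where $g$ is standard Gaussian and independent of $z$. Let $Y=\sigma_b(z)$, $Y'=\sigma_b(z')$ and $I=\{r:1/b\le z_r-b\le2/b\}$. Outside a negligible event, $z$ and $z'$ are typical and $|I|\ge ck$.

**Part (a), $\theta\ge1/b$.** Condition on $z$. For $r\in I$, the event $g_r\le-\pi$ forces $Y'_r=0$. Indeed, if $\theta\le\pi/2$ then $\sin\theta\ge2/(\pi b)$, and otherwise $z_r\cos\theta\le0$. By Lemma A.1, at least $ck$ coordinates have $Y_r\ge1/b$ and $Y'_r=0$. Hence $\|h-h'\|^2\ge ck/(b^2\|Y\|^2)\ge c_0^2$. This defines $c_0$, independently of $C_0$.

**Part (a), $\theta<1/b$.** Condition on $z$. For $r\in I$ we have
$$z_r\cos\theta-b\ \ge\ 1/b-(b+2/b)/(2b^2)\ >\ 0.$$
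Split $I$ into pairs, dropping one element if necessary. For a pair $(r,r')$, let $\xi\in\mathbb R^2$ be a unit vector orthogonal to $(Y_r,Y_{r'})$.

With probability $1/4$ we have $g_r,g_{r'}\ge0$. In that case $\langle\xi,(Y'_r,Y'_{r'})\rangle$ equals a constant plus $\sin\theta\,\langle\xi,(g_r,g_{r'})\rangle$. This Gaussian expression has absolute value below $(\sin\theta)/8$ with probability at most $1/8$. So, independently and with probability at least $1/8$, each pair contributes $(\sin^2\theta)/64$ to the squared distance from $Y'$ to the line through $Y$.

By Lemma A.1, that distance is at least $c\sqrt k\,\theta$. Dividing by $\|Y'\|$ gives $\|h-h'\|\ge cb\theta\ge3\delta$.

**Part (b).** By Lemma A.4, the expected size of $S(z)\cap S(z')$ is at most $kp^{c_0^2/32}$. This is at most $1/\tau$ for large $C_0$, which proves the last claim. By Lemma A.1, the intersection has at most $2\tau$ elements except with negligible probability. Entries of $h$ and $h'$ are nonnegative and at most $Cb\sqrt{\tau/k}$. So $\langle h,h'\rangle\le Cb^2\tau^2/k\le\tau^{-3/2}$. $\square$

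## D LOCAL BEHAVIOR OF THE DEEP NETWORK

In this section $\omega\sim\gamma$ is independent of the tower. Let $z_\ell(t)$ and $h_\ell(t)$ be the vectors computed from the state $(z_1+tu,\zeta)$. A dot denotes the derivative in $t$, and an omitted argument means $t=0$. Put $T_0=1$, $T_\ell=\|\dot h_\ell\|$ and $H_{j,\ell}=\partial h_\ell/\partial h_j$.

### D.1 Bounds on Initialization

At a typical $z_\ell$, the derivative of $\nu$ is $P_\ell/R(z_\ell)$. Here $P_\ell$ is the orthogonal projection onto the vectors that are supported on $S(z_\ell)$ and orthogonal to $h_\ell$. Define
$$e_\ell=\dot h_\ell/T_\ell,\qquad g_1=u,\qquad g_{\ell+1}=W_{\ell+1}(e_\ell,0),\qquad \rho_\ell=\|P_\ell g_\ell\|.$$
As long as the layers are typical,
$$e_\ell=P_\ell g_\ell/\rho_\ell,\qquad T_\ell=\alpha^{\ell-1}\prod_{j\le\ell}\frac{\rho_j}{R(z_j)}. \tag{3}$$

The vectors $(e_\ell,0)$ and $\alpha(h_\ell,\beta\zeta)$ are orthonormal. So, given $\zeta$ and the first $\ell$ layers, $z_{\ell+1}$ and $g_{\ell+1}$ are independent standard Gaussian vectors. If we continue with fresh Gaussian vectors after the first atypical layer, the pairs $(z_\ell,g_\ell)$ become i.i.d. and independent of $\zeta$. This modification affects only a negligible event.

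**Lemma D.1.** *Except with negligible probability, all $z_\ell$ are typical, $\|\zeta\|^2\le2\tau$, $\alpha\ge2/3$, the norms of $u,a,W_2,\dots,W_L$ are at most $3\sqrt m$, and:*

*(a) $e\le T_\ell/T_{\ell-1}\le\tau$ for all $\ell$.*

*(b) $\|H_{j,\ell}\|\le3\sqrt m\,e^\tau\,T_\ell/T_j$ for all $1\le j\le\ell$.*

*(c) $|\ln G-\ln T_L|\le\tau$.*

*(d) $|\ln T_L-(L-1)\ln\alpha-\mu|\le\tau\sqrt L$, for a deterministic number $\mu$.*

*Proof.* The opening claims follow from Lemmas C.1 and A.2, and from $\Pr[\|\zeta\|^2>2\tau]=e^{-\tau}$.

(a) Given a typical $z_\ell$, the variable $\rho_\ell$ has the $\chi$ distribution with $|S(z_\ell)|-1$ degrees of freedom. By Lemma A.2, $\rho_\ell/R(z_\ell)\in[cb,Cb]\subset[2e,\tau]$ except with negligible probability.

(b) The case $j=\ell$ is trivial. For $j<\ell$, let $A=\partial h_\ell/\partial z_{j+1}$. This matrix depends only on $\zeta$, $z_{j+1}$ and the later weights, so it is independent of $g_{j+1}$. Projecting $g_{j+1}$ on the top right singular vector of $A$ shows that $\|Ag_{j+1}\|\ge e^{-\tau}\|A\|$, except with probability $e^{-\tau}$. Now use $T_\ell=\alpha T_j\|Ag_{j+1}\|$ and $\|H_{j,\ell}\|\le3\sqrt m\,\alpha\|A\|$.

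(c) The ratio $G/T_L=|\langle a,e_L\rangle|$ is the absolute value of a standard Gaussian.

(d) Clip the i.i.d. variables $\ln(\rho_\ell/R(z_\ell))$ to $[0,\ln\tau]$. By the proof of (a), this changes nothing outside a negligible event. Let $\mu$ be the mean of the clipped sum, and apply Hoeffding's inequality to (3). $\square$

### D.2 Bounds on Small Perturbations

**Lemma D.2.** *On the event of Lemma D.1, let $\ell\le L$ and $|t|,|t'|\le e^{-2\tau}/T_\ell$. Then $h_\ell(t)$ is a unit vector, and*
$$\tfrac12T_\ell|t-t'|\le\|h_\ell(t)-h_\ell(t')\|\le2T_\ell|t-t'|.$$

*Proof.* Put $h_0(t)=t$, and let $K_j(t)$ be the Jacobian of the map $h_{j-1}\mapsto h_j$ at $h_{j-1}(t)$. We show by induction on $j\le\ell$ that, throughout the interval,
$$\|\dot h_j(t)-\dot h_j(0)\|\le T_j/2.$$
Integrating the case $j=\ell$ proves the lemma. The case $j=0$ is trivial.

Assume the claim for all indices below $j$. For $1\le i\le j$,
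$$\|z_i(t)-z_i(0)\|\le3\sqrt m\cdot2T_{i-1}|t|\le6\sqrt m\,e^{-2\tau}<e^{-\tau}.$$
So no neuron crosses its threshold, and $R(z_i(t))>1$. In this region $\nu$ is smooth with second derivative $O(1)$. Therefore $\|K_i(t)-K_i(0)\|\le Cme^{-2\tau}$.

Telescoping the product of the Jacobians gives
$$\dot h_j(t)-\dot h_j(0)=\sum_{i=1}^jH_{i,j}\,\big(K_i(t)-K_i(0)\big)\,\dot h_{i-1}(t).$$
By Lemma D.1(a,b), the norm of the sum is at most $CLm^{3/2}e^{-\tau}T_j\le T_j/2$. $\square$

**Lemma D.3** (Most states are regular). *With probability at least $1-n^{-3}$ over the tower, the irregular states have $\gamma$-measure at most $n^{-10}$.*

*Proof.* By Markov's inequality, it suffices to show that $\omega$ is irregular with negligible probability, jointly over $\omega$ and the tower.

**(R0)** follows from Lemma D.1(a,c).

**(R1).** Take $\ell=L-3\tau^2$. Then $T_\ell\le e^{\tau-3\tau^2}G$, so the interval of Lemma D.2 contains the interval in (R1). There $h_\ell$ is $2T_\ell$-Lipschitz. Each later layer, and the readout, is globally $3\sqrt m$-Lipschitz. The Lipschitz constant of $F_\omega$ is thus at most $2T_\ell(3\sqrt m)^{3\tau^2+1}\le e^{\tau^3}G$.

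**(R2).** Fix the sign $s$ and take $\ell=L-100\tau$. Consider the $20\tau$ points $t=se^r$ with $r\in\mathbb Z$ and
$$e^{-22\tau}<e^rT_\ell\le e^{-2\tau}.$$
They lie in the range required by (R2), because $e^{-\tau}\le G/T_\ell\le e^\tau\tau^{100\tau}$. By Lemma D.2, their vectors $h_\ell(t)$ are unit vectors at pairwise distance at least $e^{-22\tau}/2$, except with negligible probability.

The points and these vectors are determined by $\omega,u,W_2,\dots,W_\ell$. Condition on those variables. All the points share the same $\zeta$, and $\alpha\ge2/3$. By Lemma C.2(a), each later layer takes a pairwise distance $\delta$ to at least $\min\{2\delta,c_0\}$. After $40\tau$ layers all distances are at least $c_0$. By Lemma C.2(b), the vectors $h_L(t)$ then have pairwise inner products in $[0,\tau^{-3/2}]$. Their Gram matrix has eigenvalues in $[1-\eta,1+\eta]$, where $\eta=20/\sqrt\tau$.

Over the randomness of $a$, the outputs are jointly Gaussian with this covariance. Comparing their density with that of $\mathcal N(0,(1+\eta)I)$, the probability that all outputs are at most $1$ is at most
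$$\Big(\frac{1+\eta}{1-\eta}\Big)^{10\tau}(0.85)^{20\tau}\le e^{-\tau}.$$
By symmetry, the same bound holds for all outputs being at least $-1$. $\square$

## E THE SPREAD OF SENSITIVITIES

**Theorem E.1** (Formal version of Theorem 1.3). *Let $Q=\sup_I\gamma\{\omega:\ln G(\omega)\in I\}$, where $I$ ranges over intervals of length $2\tau^3$. With probability at least $1-n^{-3}$ over the tower, $Q\le\tau^9/\Lambda$.*

*Proof.* Draw independent states $\omega_1,\dots,\omega_q\sim\gamma$, and add an index $i$ to the quantities of Section D. For a fixed tower, $Q^q$ is at most the probability that all $\ln G(\omega_i)$ lie within $2\tau^3$ of $\ln G(\omega_1)$. By Lemma D.1(c), $\mathbb E\,Q^q$ is at most a negligible term plus the probability of
$$\mathcal E=\{|\ln T_{i,L}-\ln T_{1,L}|\le3\tau^3\text{ for all }i\}.$$

**Part 1. Many layers see disjoint supports.** Call a layer $\ell\ge2$ *clean* if the sets $S(z_{i,\ell-1})$, $i\in[q]$, are pairwise disjoint.

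The vectors $z_{i,1}$ are independent, as they would be for orthogonal inputs, so Lemma C.2(b) applies to the first layer. Suppose the vectors $h_{i,\ell}$ have pairwise inner products at most $\tau^{-3/2}$. Then the inputs to the next layer have inner products at most $\tau^{-3/2}+2/\tau$, and Lemma C.2(b) applies again. By induction it applies at every layer, outside a negligible event.

While it applies, the supports in each layer are pairwise disjoint with conditional probability at least $1-q^2/\tau\ge1/2$. Let $\mathcal C$ be the event that all $z_{i,\ell}$ are typical and at least $L/5$ layers are clean. Comparison with a binomial variable shows that $\mathcal C$ fails with negligible probability.

**Part 2. Clean layers stretch independently.** Condition on $\zeta_1,\dots,\zeta_q$, and let $\Xi_\ell=(z_{i,\ell},e_{i,\ell})_{i\le q}$. We stop this sequence at the first layer with an atypical $z_{i,\ell}$.

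Given the past, the joint law of $\Xi_\ell$ and $(\rho_{i,\ell})_i$ depends only on $\Xi_{\ell-1}$, because $W_\ell$ is fresh. Hence, given the whole sequence $(\Xi_\ell)$, the vectors $(\rho_{i,\ell})_i$ are independent across $\ell$. Each has its conditional law given $(\Xi_{\ell-1},\Xi_\ell)$.

In a clean layer, the vectors $(e_{i,\ell-1},0)$ are orthonormal and orthogonal to all $q$ layer inputs. So $g_{1,\ell},\dots,g_{q,\ell}$ are independent standard Gaussian vectors, independent of all the $z_{i,\ell}$. The length of the projected Gaussian $P_{i,\ell}g_{i,\ell}$ is independent of its direction $e_{i,\ell}$. Therefore, given $(\Xi_\ell)$, the radii $\rho_{i,\ell}$ of the clean layers are independent $\chi$ variables. On $\mathcal C$, each has at most $3k$ degrees of freedom.

The logarithm of a $\chi_r$ variable has density proportional to $\exp(rs-e^{2s}/2)$, which is log-concave. Its variance is $\frac14\sum_{j\ge0}(r/2+j)^{-2}\ge1/(2r)$.

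Now condition also on the radii of the other layers, and note that $\mathcal C$ is determined by $(\Xi_\ell)$. On $\mathcal C$, equation (3) and Lemma A.3 show that $\ln T_{1,L},\dots,\ln T_{q,L}$ are independent with densities at most $C\sqrt{k/L}$. Thus
$$\Pr[\mathcal E\cap\mathcal C\mid\zeta_1,\dots,\zeta_q]\le(C\tau^5/\sqrt L)^{q-1}. \tag{4}$$

**Part 3. The skip connection.** Let $\beta=1/\tau$. By Lemma D.1(d), outside a negligible event, $\mathcal E$ implies
$$|\ln\alpha_i-\ln\alpha_1|\le3\tau/\sqrt L\quad\text{for all }i. \tag{5}$$
The variable $\beta^2\|\zeta\|^2$ is exponential with rate $\tau^2/2$. So the density of $-\ln\alpha$ is at most $\sup_{y\ge0}\tau^2(1+y)e^{-\tau^2y/2}=\tau^2$. The event (5) depends only on the $\zeta_i$ and has probability at most $(6\tau^3/\sqrt L)^{q-1}$. We may therefore multiply (4) by this factor.

**Part 4. Conclusion.** For both values of $\beta$, we have shown
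$$\mathbb E\,Q^q\le(C\tau^8/\Lambda)^{q-1}+n^{-q}\le2n\,(C\tau^8/\Lambda)^q.$$
By Markov's inequality and $n^{1/q}\le e$, we get $Q\le C\tau^8/\Lambda\le\tau^9/\Lambda$ with probability at least $1-n^{-3}$. $\square$

## F CONVERGENCE ANALYSIS OF ALGORITHM 1

### F.1 Properties of the Adapter

**Lemma F.1** (Fresh inputs have nearly Gaussian states). *With probability at least $1-n^{-3}$ over the initialization, every $v$ with $\|v\|\le m^{-2}$ and every measurable set $E$ satisfy*
$$\Pr_{x\sim\mathcal N(0,I_d/d)}[\omega(v,x)\in E]\le C\gamma(E)+n^{-10}.$$

*Proof.* Consider a centered Gaussian on $\mathbb R^{m+2}$ whose covariance has eigenvalues in $[1-1/m,1+1/m]$. On the ball of radius $2\sqrt m$, its density is at most $C$ times that of $\gamma$. Its mass outside the ball is at most $n^{-10}$.

Let $\bar u=(u,0)$. By Lemma A.2, we may assume that $\|u\|\le2\sqrt m$ and that the singular values of $M$ lie within $2\sqrt m$ of $\sqrt d$. Recall that $d\ge m^4$.

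*Linear features.* The state is $(M+\bar uv^\top)x$, which is a Gaussian of the kind above.

*Fourier features.* The vector $\omega_0=Mx$ is a Gaussian of the kind above. The state is $\Psi(\omega_0)=\omega_0+\psi(\omega_0)\bar u$, where $\psi(\omega_0)=\langle v,\varphi(x)\rangle$. By Lemma A.2, we may assume that the average of $\|w_r\|^2$ is at most $4m$. Then $|\psi|\le m^{-2}$ and $\|\nabla\psi\|\le2m^{-3/2}$.

So $\Psi$ is the identity plus a $(4/m)$-Lipschitz map, and its Jacobian determinant $1+\langle\bar u,\nabla\psi\rangle$ is at least $1/2$. On the ball, $\Psi$ changes squared norms by at most $1$. The change of variables formula gives the claim. $\square$

**Lemma F.2** (Small windows are well conditioned). *Let $N\ge\tau^2$. With probability at least $1-n^{-3}$, all $\|\varphi(x_i)\|\le2$, and every $\theta\in\mathbb R^n$ with at most $N/\tau$ nonzero entries satisfies*
$$\Big\|\sum_i\theta_i\varphi(x_i)\Big\|\ge\|\theta\|/20.$$

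*Proof.* *Linear features.* Apply Lemma A.2 with $t=\sqrt N/4$ to each of the $n^{O(N/\tau)}=e^{o(N)}$ supports.

*Fourier features.* Here $\|\varphi(x_i)\|=1$. Put $\omega_i=Mx_i$. Except with negligible probability,
$$\|\omega_i+\omega_j-\omega_{i'}-\omega_{j'}\|^2\ge m$$
whenever $\{i,j\}\ne\{i',j'\}$ as multisets. This holds because, given a matrix $M$ as in Lemma F.1, each such vector is Gaussian with covariance at least $2(1-1/m)I$.

Fix a unit vector $\theta$, and let $Z_r=\sum_j\theta_j\exp(\mathrm i\langle w_r,\omega_j\rangle)$. Using $\mathbb E\exp(\mathrm i\langle w_r,\omega\rangle)=e^{-\|\omega\|^2/2}$, we get $\mathbb E|Z_r|^2=1+o(1)$ and $\mathbb E|Z_r|^4\le2+o(1)$. The Paley–Zygmund inequality gives $\Pr[|Z_r|^2\ge1/3]\ge1/10$. By Lemma A.1, except with probability $e^{-N/160}$,
$$\Big\|\sum_j\theta_j\varphi(x_j)\Big\|^2=\frac2N\sum_r|Z_r|^2\ge\frac1{60}.$$
The norm on the left is $\sqrt n$-Lipschitz in $\theta$. The sparse unit vectors have a $1/(20\sqrt n)$-net of size $n^{O(N/\tau)}=e^{o(N)}$. A union bound over this net finishes the proof. $\square$

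### F.2 Putting It All Together

**Theorem F.3** (Formal version of Theorem 1.1). *In the setting of Section 2, take either feature map and either value of $\beta$. Let $0<\epsilon\le1/2$, and suppose that*
$$N\Lambda\ge\tau^{C_1}\,n\ln(1/\epsilon).$$
*With probability at least $1-1/n$ over the data and the initialization, Algorithm 1 returns a vector $v$ with*
$$\max_{i\in[n]}|f(v,x_i)-y_i|\le\epsilon.$$

*Proof.* Let $v_j$ and $U_j$ be the values of $v$ and $U$ at the start of iteration $j$, and let $G_{i,j}=G(\omega(v_j,x_i))$. Call iteration $j$ *valid* if the algorithm reaches it and $\|v_j\|\le m^{-2}$. Fix an initialization that satisfies Lemma D.3, Theorem E.1 and Lemma F.1.

**Part 1. Leaving samples out.** For $A\subset[n]$, run the algorithm with the same parameters on the samples outside $A$. This run is independent of $(x_i)_{i\in A}$. A sample affects $v$ only once it enters a batch. So whenever the full run reaches iteration $j$ with $A\subset U_j$, the two runs have the same $v_j$.

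Conditioning on the samples outside $A$ and applying Lemma F.1, we obtain, for every set $E$ of states,
$$\Pr\big[j\text{ valid},\ A\subset U_j,\ \omega(v_j,x_i)\in E\ \text{ for all } i\in A\big]\le\big(C\gamma(E)+n^{-10}\big)^{|A|}. \tag{6}$$

Take $|A|=1$, and let $E$ be the set of irregular states. A union bound over $i$ and $j$ shows that, except with probability $n^{-3}$:

> (P1) In every valid iteration $j$, every $i\in U_j$ has a regular state.

Next, let $Y_j$ count the $i\in U_j$ with $\ln G_{i,j}\in[j-1-\tau^3,\,j]$, and put $Y_j=0$ if $j$ is not valid. Theorem E.1 and (6) with $|A|=q$ give
$$\mathbb E[Y_j(Y_j-1)\cdots(Y_j-q+1)]\le(Cn\tau^9/\Lambda)^q.$$
Let $K=\tau^{10}n/\Lambda\ge2q$. Then $\Pr[Y_j>K]\le(2C/\tau)^q\le n^{-10}$. So, except with probability $n^{-3}$:

> (P2) $Y_j\le K$ for all $j$.

Since $\Lambda\le n$, we have $N\ge\tau^2$. Altogether, (P1), (P2) and the conclusion of Lemma F.2 hold with probability at least $1-1/n$. The rest of the proof is deterministic.

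**Part 2. Induction over iterations.** Define the *offset* of sample $i$ as $\langle v,\varphi(x_i)\rangle$. Changing the offset by $t$ changes the output from $F_\omega(0)$ to $F_\omega(t)$. We prove the following for every $j$.

1. Iteration $j$ is valid.
2. Every $i\in U_j$ has $G_{i,j}\ge e^{j-1-\tau^3}$.
3. Iteration $j$ completes. It changes $v$ by at most $e^{\tau+\tau^2-L/2}$ in norm, and each offset by at most $e^{\tau+\tau^2+\tau^3+1-j}$.

*Claim 1.* By Claim 3 for the earlier iterations, $\|v_j\|\le\tau Le^{\tau+\tau^2-L/2}\le m^{-2}$.

*Claim 2.* For $j=1$ this follows from (P1) and (R0). Let $j>1$, and suppose that $G_{i,j}<e^{j-1-\tau^3}$. Iteration $j-1$ changed the offset of $i$ by at most
$$e^{\tau+\tau^2+\tau^3+2-j}<e^{2\tau^2}/G_{i,j}.$$
So the previous state of $i$ lies inside the interval (R1) of its current state. Both states are regular by (P1), and (R1) gives $G_{i,j-1}\le e^{\tau^3}G_{i,j}<e^{j-1}$. But then $i$ would have entered $B_{j-1}$, a contradiction.

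*Claim 3.* By Claim 2 and (P2), $|B_j|\le Y_j\le K$. The same holds for earlier batches. The window therefore has at most
$$(w+1)K\le\tau^{14}(n/\Lambda)\ln(1/\epsilon)\le N/\tau$$
samples. By (P1), all line searches succeed. By Lemma F.2, $XX^\top$ is invertible and the step (1) has norm at most $20\sqrt n\max_i|t_i|$. So both $v$ and every offset change by at most $e^\tau\max_i|t_i|$. By (2), $|t_i|\le e^{\tau^2}/G_{i,j}$. The two stated bounds now follow from (R0) and Claim 2, respectively.

**Part 3. Fitted samples stay fitted.** By (P1) and (R0), every sample enters a batch by iteration $\tau L$. Let $i\in B_j$, let $\omega$ be its state at the start of iteration $j$, and let $G=G(\omega)\le e^j$.

Iteration $j$ changes the offset of $i$ by exactly $t_i$. The next $w$ iterations leave it unchanged. By Claim 3, all later iterations change it by a total $t'$ with
$$|t'|\le\sum_{j'>j+w}e^{\tau+\tau^2+\tau^3+1-j'}\le e^{2\tau^3-j-w}\le\epsilon\,e^{-2\tau^3}/G.$$
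Both $t_i$ and $t_i+t'$ lie in the interval (R1) of $\omega$. The final error on sample $i$ is therefore
$$|F_\omega(t_i+t')-y_i|\le\epsilon/2+e^{\tau^3}G|t'|\le\epsilon.\qquad\square$$

## G OPTIMALITY OF THE NUMBER OF WEIGHTS

The following is a standard packing argument. For ordinary ReLU networks, the VC-dimension bound of Bartlett et al. (2019) gives the analogous conclusion without any bound on the weights.

**Proposition G.1.** *Consider the architecture of Section 2.2 with $m,d,N\le n$, and fix inputs with $\|x_i\|\le2$. Let any $P$ of the weights vary, fix the others, and suppose that all weights lie in $[-n,n]$. If the network can fit a constant fraction of the label vectors in $\{\pm1\}^n$ to within $1/2$, then $PL=\Omega(n/\log n)$. In particular, it has $\Omega(\sqrt{n/\log n})$ weights.*

*Proof.* The hidden vectors $h_\ell$ have norm at most $1$, so each layer is $n^{O(1)}$-Lipschitz jointly in its input and its weights. Hence each output is an $n^{O(L)}$-Lipschitz function of the $P$ variable weights.

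Weight vectors that fit different label vectors give outputs that differ by at least $1$ on some input. They are therefore at distance at least $n^{-O(L)}$. The cube $[-n,n]^P$ contains at most $n^{O(PL)}$ points with this separation, so $n^{O(PL)}\ge c\,2^n$. Finally, the total number of weights is at least $\max\{P,L\}\ge\sqrt{PL}$. $\square$
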